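\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\title{Multiarray Signal Processing: The coherence threshold for unique tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Comon showed that a sum of $r$ rank-one tensors of order three, whose factors have coherence at most $\mu$, is a unique rank-revealing decomposition when $r\le 3/(2\mu)-1$. We prove that the true threshold is $(1+o(1))\mu^{-2}$ as $\mu\to0$. In every order $d\ge3$ we prove that the threshold has order of magnitude $\mu^{-(d-1)}$. By comparison, the Lovitz--Petrov theorem combined with the Welch bound reaches about $\frac12\mu^{-2}$ in order three and a multiple of $\mu^{-\lfloor 2d/3\rfloor}$ in order $d$. Our conditions allow a different coherence in each mode. They place no restriction on the dimensions, the weights, or the factors of a competing decomposition.

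\medskip
\noindent\textbf{R\'esum\'e.}
\textbf{Le seuil de coh\'erence pour l'unicit\'e des d\'ecompositions tensorielles.}
Nous d\'eterminons le nombre de termes jusqu'auquel une coh\'erence au plus $\mu$ garantit l'unicit\'e. Quand $\mu\to0$, ce nombre est \'equivalent \`a $\mu^{-2}$ \`a l'ordre trois, et il est de l'ordre de $\mu^{-(d-1)}$ \`a l'ordre $d$.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Une d\'ecomposition n'est pas minimale si ses termes deviennent lin\'eairement d\'ependants lorsqu'on supprime un mode. Nous montrons que cet obstacle fixe le seuil de coh\'erence, asymptotiquement \`a l'ordre trois et \`a une constante pr\`es aux ordres sup\'erieurs. La preuve compare deux d\'ecompositions en annulant les termes de l'une dans deux modes et en utilisant la coh\'erence de l'autre dans le troisi\`eme.

\section{Introduction}

Lim and Comon \cite{LC10,LC14} used coherence to address both existence and uniqueness in low-rank tensor approximation. Suppose that the factors in the $d$ modes have coherences at most $\mu_1,\dots,\mu_d$. They proved that a best $r$-term approximation under these constraints exists if $r\mu_1\cdots\mu_d<1$, and that its decomposition is unique if
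\begin{equation}\label{eq:LC}
\frac1{\mu_1}+\dots+\frac1{\mu_d}\ge 2r+d-1 .
\end{equation}
For $d=3$ these are Theorems 4.3 and 5.6 of \cite{LC10}, which are combined there in Corollary 6.1. With equal coherences, the first condition allows $r$ of order $\mu^{-d}$ and the second only $r$ of order $\mu^{-1}$. This article determines how far the second can be relaxed.

Condition \eqref{eq:LC} comes from Kruskal's theorem \cite{Kru,SB}, which has since been strengthened. The criteria in \cite{DDL,Koi,KMW} go beyond Kruskal's range for generic factors, through rank conditions on auxiliary matrices. The criterion of Lovitz and Petrov \cite{LP}, made algorithmic in \cite{Siv}, involves only ranks of sets of factors, so it combines at once with the Welch bound. This gives the best guarantee in terms of coherence that we know how to extract from the literature, and we take it as our benchmark (see Section~\ref{sec:rank}). For fixed $d$ and equal coherences $\mu\to0$, the admissible numbers of terms are as follows.
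\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
 & order $3$ & order $4$ & order $d$\\ \hline
Lim--Comon & $\sim\frac32\mu^{-1}$ & $\sim2\mu^{-1}$ & $\sim\frac d2\mu^{-1}$\\
Lovitz--Petrov with Welch & $\sim\frac12\mu^{-2}$ & $\asymp\mu^{-2}$ & $\asymp\mu^{-\lfloor 2d/3\rfloor}$\\
Theorems \ref{thm:three} and \ref{thm:all} & $\sim\mu^{-2}$ & $\asymp\mu^{-3}$ & $\asymp\mu^{-(d-1)}$
\end{tabular}
\end{center}
Section~\ref{sec:sharp} shows that the last row is optimal. The gain is asymptotic. Our constants are explicit but not optimized, and for moderate coherences the earlier criteria remain better. For $d\ge4$ we do not determine the leading constant.

\section{Multisensor signal processing}\label{sec:signal}

In the model of \cite{SBG,LC10}, several translated copies of a sensor array record $r$ narrow-band, far-field sources. The noiseless data, indexed by sensor, subarray and time, form a tensor
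\[
A=\sum\nolimits_{p=1}^r\lambda_p\,u_p\otimes v_p\otimes w_p .
\]
Here $u_p$ is the response of one subarray to source $p$, $v_p$ lists the phase shifts between subarrays, and $w_p$ is the sampled signal. Each further diversity, such as a second family of translations, adds a mode. The sources are identifiable when $A$ determines the terms of this sum. Coherence measures how much two sources resemble each other in a given mode. Our question is thus how many sources can be identified at a given separation.

\section{Tensor rank and coherence}\label{sec:rank}

All spaces are complex and finite-dimensional. The rank of a tensor is the least number of rank-one tensors that sum to it. We absorb nonzero weights $\lambda_p$ into the factors.

\begin{definition}
A family $U=(u_p)_{p\in P}$ of nonzero vectors has \textbf{coherence} at most $\mu$ if $|\langle u_p,u_{p'}\rangle|\le\mu\|u_p\|\|u_{p'}\|$ for all $p\ne p'$. A decomposition of $A$ into $r$ rank-one terms is \textbf{unique} if every decomposition of $A$ into at most $r$ rank-one terms has the same terms, up to order.
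\end{definition}

Uniqueness implies $\rank A=r$. Coherence bounds multiply when two modes are merged into the family $(u_p\otimes v_p)_{p\in P}$.

For any family $U=(u_p)_{p\in P}$, let $\rank U$ be the dimension of its span and let $\nul U=|P|-\rank U$ be its nullity. We write $U_S$ for the subfamily indexed by $S$, and $U/K$ for the image of $U$ modulo a subspace $K$. Nullity is superadditive over disjoint subfamilies, and $\nul(U/K)\le\nul U+\dim K$. Reducing one mode of a matrix modulo $K$ lowers its rank by at most $\dim K$. Viewing families as matrices of columns, we also have Sylvester's inequality
\begin{equation}\label{eq:syl}
\rank(U\Lambda V^{\top})\ge\rank\Lambda-\nul U-\nul V .
\end{equation}
The following is the bound of Welch \cite{Wel}.

\begin{lemma}\label{lem:welch}
Let $G$ be the Gram matrix of a family $U$ of $s$ nonzero vectors, after normalization. Then $\nul U\le\sum_{p\ne p'}|G_{pp'}|^2$. If $U$ has coherence at most $\mu$, then
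\[
\rank U\ge\frac{s}{1+s\mu^2}\qquad\text{and}\qquad\nul U\le s^2\mu^2 .
\]
\end{lemma}

\begin{proof}
Let $E=\sum_{p\ne p'}|G_{pp'}|^2$. The Cauchy--Schwarz inequality for the eigenvalues gives $\rank G\ge(\operatorname{tr}G)^2/\|G\|_F^2=s^2/(s+E)\ge s-E$. Under the coherence bound, $E\le s^2\mu^2$.
\end{proof}

For small $r$ we use a classical case of Kruskal's theorem.

\begin{lemma}\label{lem:small}
An $r$-term decomposition of order $d\ge3$ is unique if two modes have coherence at most $1/r$ and a third has coherence less than $1$.
\end{lemma}

\begin{proof}
Let $r\ge2$. The first two families are independent, since their normalized Gram matrices are strictly diagonally dominant. After the other modes are merged, no two third factors are proportional. The three Kruskal ranks therefore sum to at least $2r+2$, which gives uniqueness by \cite{Kru}.
\end{proof}

We now explain the benchmark, which is not used in our proofs. Theorem 2 of \cite{LP} gives uniqueness in order three when
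\begin{equation}\label{eq:LP}
\rank U_S+\rank V_S+\rank W_S\ge2|S|+2\qquad\text{whenever }|S|\ge2 .
\end{equation}
Subfamilies of size at most $1/\mu$ are independent, and Lemma~\ref{lem:welch} handles the larger ones up to $r=(\frac12-o(1))\mu^{-2}$. Criterion \eqref{eq:LP} cannot guarantee more. Indeed, complements of Singer difference sets over $\mathbb F_3$ give $r=(3^k-1)/2$ vectors in dimension $3^{k-1}$ with $\mu^2=1/(2r+1)$ \cite{XZG}, and three such families violate \eqref{eq:LP}. In order $d$, merge the modes into three nearly equal groups of sizes $a\ge b\ge c$. Lemma~\ref{lem:welch} then gives \eqref{eq:LP} up to a multiple of $\mu^{-(b+c)}=\mu^{-\lfloor2d/3\rfloor}$.

\section{Comparing two decompositions}

Throughout this section $P$ and $Q$ are disjoint finite sets and
\begin{equation}\label{eq:rel}
\sum\nolimits_{p\in P}u_p\otimes v_p\otimes w_p=\sum\nolimits_{q\in Q}x_q\otimes y_q\otimes z_q .
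\end{equation}
The six families are denoted by $U,V,W,X,Y,Z$. We assume only that the $w_p$ are nonzero and have coherence at most $\mu$. The other vectors are arbitrary and may vanish, so we are free to take quotients in the first two modes.

Removing terms by taking quotients is the classical substitution method \cite{BCS}. Our first lemma limits what survives on the left once the whole right side has been removed. The rescaling in its proof is a two-family variant of that of Barthe \cite{Bar} and Forster \cite{For}.

\begin{lemma}\label{lem:scale}
Let $L_1,L_2$ be subspaces such that each $q\in Q$ has $x_q\in L_1$ or $y_q\in L_2$. If $I\subseteq P$ and both $U_I/L_1$ and $V_I/L_2$ are linearly independent, then $|I|\le\mu|P|$.
\end{lemma}

\begin{proof}
Let $k=|I|\ge1$, and move the norm of $w_p$ into $u_p$. In the first two modes, apply linear maps to $\mathbb C^k$ that vanish on $L_1$ and $L_2$ respectively and send $U_I$ and $V_I$ to the standard basis. Keeping the same names for the images, we have $\sum_pu_p\otimes v_p\otimes w_p=0$. For $\xi\in\mathbb R^P$ put
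\[
G=\sum\nolimits_pe^{\xi_p}u_pu_p^*,\qquad H=\sum\nolimits_pe^{-\xi_p}v_pv_p^*,\qquad\Phi(\xi)=\log\det G+\log\det H .
\]
The terms with $p\in I$ show that $G$ and $H$ are positive definite and that $\Phi\ge0$. Given $\varepsilon>0$, let $\xi$ minimize $\Phi(\xi)+\varepsilon(1+\|\xi\|^2)^{1/2}$. Then $\|\nabla\Phi(\xi)\|\le\varepsilon$. The vectors $a_p=e^{\xi_p/2}G^{-1/2}u_p$ and $b_p=e^{-\xi_p/2}H^{-1/2}v_p$ satisfy
\[
\sum\nolimits_pa_pa_p^*=\sum\nolimits_pb_pb_p^*=\mathrm{Id}_k,\qquad
\sum\nolimits_pa_p\otimes b_p\otimes w_p=0,\qquad
\frac{\partial\Phi}{\partial\xi_p}=\|a_p\|^2-\|b_p\|^2 .
\]
Take the inner product of the middle identity with its $p$th term. By Cauchy--Schwarz and the first identity,
\[
\|a_p\|^2\|b_p\|^2\le\mu\sum\nolimits_{p'\ne p}|\langle a_{p'},a_p\rangle|\,|\langle b_{p'},b_p\rangle|\le\mu\|a_p\|\|b_p\| .
\]
Hence $\min(\|a_p\|^2,\|b_p\|^2)\le\mu$, and so $\|a_p\|^2\le\mu+\varepsilon$. Summing over $p$ gives $k\le(\mu+\varepsilon)|P|$. Now let $\varepsilon\to0$.
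\end{proof}

For $S\subseteq P\cup Q$, let $\rho(S)$ be the rank of the first factors indexed by $S$ plus the rank of the second factors indexed by $S$. This function is monotone and submodular. We use Edmonds' partition theorem \cite{Edm,Oxl}: a finite set carrying two matroids splits into an independent set of the first and an independent set of the second, provided that the size of every subset is at most the sum of its two ranks. Matroid partition is also combined with substitution in \cite{Add}, for a different purpose. The next proof adds a standard uncrossing argument to break \eqref{eq:rel} into small blocks.

\begin{lemma}\label{lem:blocks}
Let $0<\delta\le1$ and $\kappa=8\mu|P|/\delta$. Let $C$ maximize $(1+\delta)|S|-\rho(S)$ over $S\subseteq Q$, so that in particular $\rho(C)\le(1+\delta)|C|$. Then there are
\begin{enumerate}
\item[(i)] subspaces $K_1,K_2$ with $\dim K_2\le\kappa$ and $\dim K_1+\dim K_2\le\rank X_C+\kappa$,
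\item[(ii)] a partition of $\{p\in P\mid u_p\notin K_1,\ v_p\notin K_2\}$ into nonempty sets $P_1,\dots,P_t$,
\item[(iii)] disjoint nonempty sets $Q_1,\dots,Q_t\subseteq Q\setminus C$, each of size at most $2/\delta$,
\end{enumerate}
such that, for $i=1,\dots,t$,
\begin{equation}\label{eq:block}
\rank\bigl((U_{P_i},X_{Q_i})/K_1\bigr)+\rank\bigl((V_{P_i},Y_{Q_i})/K_2\bigr)\le|Q_i|+1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\spn X_C$. For $S\subseteq Q\setminus C$, the choice of $C$ gives
\[
(1+\delta)|S|\le\rho(S\cup C)-\rho(C)\le\rank(X_S/L)+\rank Y_S .
\]
Reduce the first mode modulo $L$, delete $C$ from $Q$, and let $\rho$ refer to the new identity. Now $\rho(S)\ge(1+\delta)|S|$ for all $S\subseteq Q$. It suffices to find $K_1,K_2$ for this identity with total dimension at most $\kappa$, and then to take the preimage of $K_1$.

Call $I\subseteq P$ admissible if
\[
g_I(S):=\rho(S)-|S\cap Q|-2|S\cap I|\ge0\qquad\text{for all }S\subseteq P\cup Q .
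\]
The empty set is admissible. Fix a maximal admissible $I$ and write $g=g_I$. The partition theorem applies to $Q$ together with two copies of each element of $I$, and the two copies must fall in different parts. Thus $Q=Q'\sqcup Q''$ with both $(U_I,X_{Q'})$ and $(V_I,Y_{Q''})$ independent. Lemma~\ref{lem:scale}, with $L_1=\spn X_{Q'}$ and $L_2=\spn Y_{Q''}$, gives $|I|\le\mu|P|$.

The function $g$ is integer-valued, nonnegative and submodular, hence subadditive. So there is a largest set $S_0$ with $g(S_0)=0$. It contains $I$, since $g(\{p\})\le0$ for $p\in I$. If $p\in P\setminus S_0$, then $I\cup\{p\}$ is not admissible. Hence $g(S)\le1$ for some $S\ni p$, and then $g(S\cup S_0)\le1$.

Let $S_1,S_2,\dots$ be the maximal sets $S\supsetneq S_0$ with $g(S)=1$. They cover $P\setminus S_0$. If $S_i\cap S_j\ne S_0$, then $g(S_i\cap S_j)\ge1$, so $g(S_i\cup S_j)\le1$ and $i=j$. The sets $S_i\setminus S_0$ are therefore disjoint. With $Q_i=Q\cap(S_i\setminus S_0)$ we have
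\[
\rho(S_i)-\rho(S_0)=|Q_i|+1 .
\]

Let $F$ be the union of $S_0$ and all $S_i$ with $|Q_i|>2/\delta$, and let $n=|F\cap Q|$. There are at most $\delta n/2$ such $i$, so $g(F)\le\delta n/2$. It follows that
\[
(1+\delta)n\le\rho(F)\le(1+\delta/2)n+2|I| .
\]
Thus $n\le4|I|/\delta$ and $\rho(F)\le8|I|/\delta\le\kappa$. Let $K_1$ and $K_2$ be the spans of the first and of the second factors indexed by $F$.

For each remaining $i$ put $P_i=\{p\in P\cap S_i\mid u_p\notin K_1,\ v_p\notin K_2\}$, and discard $i$ if $P_i$ is empty. This gives the partition in (ii). The left side of \eqref{eq:block} is at most $\rho(F\cup S_i)-\rho(F)\le\rho(S_i)-\rho(S_0)$, which proves \eqref{eq:block}. That side is also at least $2$, so $Q_i$ is nonempty.
\end{proof}

Blocks with $|Q_i|=1$ pair terms on the two sides of \eqref{eq:rel}, modulo $K_1$ and $K_2$. From these congruences we obtain exact equalities in the third mode.

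\begin{lemma}\label{lem:exact}
In the setting of Lemma~\ref{lem:blocks}, there are a set $P'\subseteq P$ with $|P'|\ge2t-|Q|$, an injection $p\mapsto q(p)$ from $P'$ to $Q$, and scalars $\alpha_p,\beta_p$ such that
\begin{equation}\label{eq:cong}
x_{q(p)}-\alpha_pu_p\in K_1,\qquad y_{q(p)}-\beta_pv_p\in K_2\qquad(p\in P').
\end{equation}
Moreover, the set $S=\{p\in P'\mid w_p\ne\alpha_p\beta_pz_{q(p)}\}$ satisfies
\begin{equation}\label{eq:exact}
\rank U_S+\rank V_S-|S|\le\dim K_1+\dim K_2+|P|+|Q|-2|P'| .
\end{equation}
\end{lemma}

\begin{proof}
At least $2t-|Q|$ of the $Q_i$ are singletons. For each of these choose one $p\in P_i$, and let $q(p)$ be the element of $Q_i$. Both ranks in \eqref{eq:block} equal $1$, which gives \eqref{eq:cong}.

Choose a linear form $f$ such that $\gamma_p=f(w_p-\alpha_p\beta_pz_{q(p)})\ne0$ for all $p\in S$, and apply it to the third mode of \eqref{eq:rel}. Modulo $K_1$ and $K_2$, the matrix $\sum_{p\in S}\gamma_pu_p\otimes v_p$ equals a combination of the $|P|+|Q|-2|P'|$ unpaired terms. Its rank is therefore at most the right side of \eqref{eq:exact}. By \eqref{eq:syl}, its rank is at least the left side.
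\end{proof}

\section{Uniqueness}

Both uniqueness theorems are proved by contradiction, starting from the same reduction. Given a decomposition and a different one that is no longer, cancel their common terms. What remains is an identity with index sets $P\ne\emptyset$ and $Q$, with $|Q|\le|P|$ and with no term common to the two sides. We call such an identity \emph{reduced}. The hypotheses of both theorems persist when $r$ is replaced by $|P|$.

\subsection{Order three}

We first show that a small quotient cannot create many short dependencies in an incoherent family.

\begin{lemma}\label{lem:count}
Let $V$ have coherence at most $\mu$, and let $\dim K\le h$, where $h\ge1$. Let $P_i$ be disjoint index sets with $b_i:=\rank(V_{P_i}/K)\le m$. If $6(m+1)^2h\mu^2\le1$, then $\sum_i(|P_i|-b_i)\le2h$.
\end{lemma}

\begin{proof}
Suppose not, and let $D=\lfloor2h\rfloor+1\le3h$. Choose a basis modulo $K$ within each $P_i$, and then choose $D$ indices of $\bigcup_iP_i$ outside these bases. Let $S$ consist of these indices and the bases of the sets containing them. Then $|S|\le(m+1)D$ and $\nul V_S\ge D-h>D/2$. But Lemma~\ref{lem:welch} gives $\nul V_S\le(m+1)^2D^2\mu^2\le D/2$.
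\end{proof}

\begin{theorem}\label{thm:three}
Let $A=\sum_{p=1}^ru_p\otimes v_p\otimes w_p$, where $U,V,W$ have coherences at most $\mu_1,\mu_2,\mu_3\in(0,1)$. Put $\mu=\max_j\mu_j$. If
\begin{equation}\label{eq:three}
\frac1{1+r\mu_i^2}+\frac1{1+r\mu_j^2}\ge1+16\mu^{1/4}\qquad\text{for all }i\ne j,
\end{equation}
then $\rank A=r$ and the decomposition is unique. In particular, this holds if
\[
r\le(1-32\mu^{1/4})\,\mu^{-2}.
\]
\end{theorem}

\begin{proof}
The last inequality makes the left side of \eqref{eq:three} at least $(1-16\mu^{1/4})^{-1}$, so it implies \eqref{eq:three}.

Suppose that \eqref{eq:three} holds and that \eqref{eq:rel} is a reduced identity with $|P|=r$. By Lemma~\ref{lem:small}, $\mu r>1$. Put
\[
\delta=8\mu^{1/4},\qquad\tau_j=\frac1{1+r\mu_j^2},\qquad\kappa=\frac{8\mu r}{\delta},\qquad\Gamma=\frac\kappa\delta .
\]
Since $\tau_i+\tau_j\ge1+2\delta$, we have $\delta\le\frac12$ and $r\mu^2\le1/\delta$. Also $\mu=\delta^4/4096\le\delta^3/8192$ and $1\le\kappa\le\Gamma/2$. Lemma~\ref{lem:count} is therefore available in two ranges:
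\begin{itemize}
\item for $m=2/\delta$ and $h=\kappa$, since then $6(m+1)^2h\mu^2\le432\mu/\delta^4<1$;
\item for $m=1$ and $1\le h\le37\Gamma$, since then $6(m+1)^2h\mu^2\le7104\mu/\delta^3<1$.
\end{itemize}

\emph{Step 1: the quotients are small.} Apply Lemma~\ref{lem:blocks}. Write $a_i=\rank(U_{P_i}/K_1)$ and $b_i=\rank(V_{P_i}/K_2)$ for $1\le i\le t$. Then $a_i\ge1$ and $b_i\le|Q_i|-(a_i-1)\le2/\delta$. The indices outside $P_1,\dots,P_t$ form the two sets
\[
R=\{p\mid u_p\in K_1\},\qquad P_0=\{p\mid u_p\notin K_1,\ v_p\in K_2\}.
\]
Lemma~\ref{lem:count} for $V$ and $K_2$ gives $|P_0|+\sum_{i=1}^t(|P_i|-b_i)\le2\kappa$. Thus $r\le|R|+2\kappa+\sum_ib_i$. Since $\sum_i|Q_i|\le r-|C|$, we obtain
\begin{equation}\label{eq:count}
|C|+\sum\nolimits_{i=1}^t(a_i-1)\le|R|+2\kappa .
\end{equation}
By Lemma~\ref{lem:welch}, $\tau_1|R|\le\dim K_1\le\rank X_C+\kappa$. Hence $\tau_1|C|\le\rank X_C+3\kappa$. The definition of $C$ is symmetric in the first two modes, so the same argument with these modes exchanged gives $\tau_2|C|\le\rank Y_C+3\kappa$. Adding the two,
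\[
(1+2\delta)|C|\le\rho(C)+6\kappa\le(1+\delta)|C|+6\kappa .
\]
Therefore $|C|\le6\Gamma$ and $\dim K_1+\dim K_2\le7\Gamma$.

\emph{Step 2: most third factors agree.} Lemma~\ref{lem:count} for $U$ and $K_1$ gives $|R|\le14\Gamma$. By \eqref{eq:count}, $\sum_i(a_i-1)\le15\Gamma$. Adjoin to $K_1$ all $U_{P_i}$ with $a_i\ge2$. The resulting space has dimension at most $7\Gamma+30\Gamma$. Modulo this space, $U_R$ vanishes and each $U_{P_i}$ with $i\ge1$ has rank at most $1$. Lemma~\ref{lem:count} now gives $|R|+\sum_{i=1}^t(|P_i|-1)\le74\Gamma$. As $|P_0|\le2\kappa\le\Gamma$, it follows that $t\ge r-75\Gamma$.

In Lemma~\ref{lem:exact} we thus have $|P'|\ge r-150\Gamma$, and the right side of \eqref{eq:exact} is at most $307\Gamma$. Its left side is at least $(\tau_1+\tau_2-1)|S|\ge2\delta|S|$. Put $N=230\Gamma/\delta$. Then $|P'\setminus S|\ge r-N$. Every $p\in P'\setminus S$ satisfies \eqref{eq:cong} and
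\begin{equation}\label{eq:third}
w_p=\alpha_p\beta_pz_{q(p)} .
\end{equation}

\emph{Step 3: there is a common term.} The hypothesis is symmetric in the three modes, so Steps 1 and 2 apply with any mode in the third position. This gives injections $\sigma_1,\sigma_2$ into $P$, each defined on all but at most $N$ elements of $Q$, such that $x_q$ is a nonzero multiple of $u_{\sigma_1(q)}$ and $y_q$ is a nonzero multiple of $v_{\sigma_2(q)}$. Let $P''$ be the set of $p\in P'\setminus S$ for which both are defined at $q(p)$. Then $|P''|\ge r-3N$.

Suppose that $p\in P''$ and $x_{q(p)}\ne\alpha_pu_p$. By \eqref{eq:cong}, the subfamily of $U$ indexed by $\{p,\sigma_1(q(p))\}$ is dependent modulo $K_1$, whether this set has one element or two. By injectivity, each of these sets meets at most two of the others. We can therefore select at least a third of them so that they are pairwise disjoint. Lemma~\ref{lem:count}, with $m=1$ and $h=7\Gamma$, shows that there are at most $42\Gamma$ such $p$. In the same way, at most $42\Gamma$ indices $p\in P''$ have $y_{q(p)}\ne\beta_pv_p$. Finally,
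\[
3N+84\Gamma\le732\,\Gamma/\delta=5856\,\mu r/\delta^3<r .
\]
So some $p\in P''$ has $x_{q(p)}=\alpha_pu_p$ and $y_{q(p)}=\beta_pv_p$. By \eqref{eq:third}, the terms indexed by $p$ and $q(p)$ are equal. This contradicts the assumption that the identity is reduced.
\end{proof}

Note that $\tau_i+\tau_j-1=(1-r^2\mu_i^2\mu_j^2)\tau_i\tau_j$. Fix $\varepsilon>0$ and let the coherences tend to zero with bounded ratios. Then \eqref{eq:three} eventually follows from the simpler condition $r\mu_i\mu_j\le1-\varepsilon$ for all $i\ne j$.

\subsection{Arbitrary order}

In order $d$ we place a single mode in the third position and divide the others between the first two. The two merged coherences may then be very different, and Theorem~\ref{thm:three} no longer suffices. We deal with this by passing to a shorter identity whose first and second factors are almost independent.

Call $M\subseteq Q$ \emph{matched} if there is an injection $\sigma:M\to P$ such that $z_q$ is a nonzero multiple of $w_{\sigma(q)}$ for each $q\in M$.

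\begin{lemma}\label{lem:high}
In \eqref{eq:rel}, let $W$ have coherence at most $\mu$. Suppose that $U,V,X,Y$ each have nullity at most $\Delta$, that $|Q|\le|P|+\Delta$, and that $\mu|P|\le\Delta$. Then some matched set omits at most $300\Delta$ elements of $Q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:blocks} with $\delta=\frac12$, so that $\kappa\le16\Delta$. From $2|C|-2\Delta\le\rho(C)\le\frac32|C|$ we get $|C|\le4\Delta$. Hence $\dim K_1+\dim K_2\le20\Delta$ and
\[
\nul(U/K_1)+\nul(V/K_2)\le22\Delta .
\]
Each index in $R=P\setminus\bigcup_iP_i$ gives a zero vector in one of these two families. By superadditivity and \eqref{eq:block},
\[
|R|\le22\Delta\qquad\text{and}\qquad|R|+\sum\nolimits_i\bigl(2|P_i|-|Q_i|-1\bigr)\le22\Delta .
\]
Thus $t\ge2|P|-|Q|-44\Delta$. In Lemma~\ref{lem:exact} we then have $|P'|\ge4|P|-3|Q|-88\Delta$, so $|P|-|P'|\le91\Delta$ and $|Q|-|P'|\le92\Delta$. Inequality \eqref{eq:exact} yields $|S|-2\Delta\le203\Delta$. The set $q(P'\setminus S)$ is matched and omits at most $297\Delta$ elements of $Q$.
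\end{proof}

\begin{lemma}\label{lem:local}
In \eqref{eq:rel}, let $|Q|\le|P|=r$, and let $U,V,W$ have coherences at most $\nu_1,\nu_2,\mu$, with $\mu<1$. Put $B=\max(1,r^2\nu_1^2,\mu r)$. If $B\nu_2^2\le10^{-8}$, then some matched set omits at most $1500B$ elements of $Q$.
\end{lemma}

\begin{proof}
Let $M$ be a maximal matched set, and suppose that it omits more than $1500B$ elements. If $q\notin M$ and $z_q$ is a nonzero multiple of some $w_p$, then $z_q$ is proportional to $z_{q'}$ for some $q'\in M$. Call $q'$ the partner of $q$. Let $Q_0$ consist of $\lfloor1500B\rfloor+1$ elements outside $M$ together with their partners, where these exist. Then $s:=|Q_0|\le3002B$. No two $w_p$ are proportional, so a matched subset of $Q_0$ has at most as many elements as there are partners. It therefore omits more than $1500B$ elements of $Q_0$. We will contradict this.

Let $L_1=\spn X_{Q\setminus Q_0}$ and $L_2=\spn Y_{Q_0}$. Choose a maximal $I\subseteq P$ for which $U_I/L_1$ and $V_I/L_2$ are both independent. By Lemma~\ref{lem:scale}, $|I|\le B$. Put
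\[
K=L_1+\spn U_I,\qquad P_0=\{p\in P\mid u_p\notin K\}.
\]
Then $\dim K\le r-s+B$. By maximality of $I$, the family $V_{P_0}$ lies in $L_2+\spn V_I$. Hence
\[
\rank V_{P_0}\le\rank Y_{Q_0}+B\le3003B .
\]
Lemma~\ref{lem:welch} gives $|P_0|\le3003B(1+|P_0|\nu_2^2)$, so $|P_0|\le6006B$. The same lemma then gives $\nul V_{P_0}\le6006^2B^2\nu_2^2\le B$. Consequently
\begin{equation}\label{eq:P0}
|P_0|\le\rank Y_{Q_0}+2B\le s+2B .
\end{equation}

View the tensor \eqref{eq:rel} as a matrix by merging its last two modes. We have $\nul U\le B$, and the family $(v_p\otimes w_p)_{p\in P}$ has nullity at most $r^2\mu^2\nu_2^2\le B$. By \eqref{eq:syl}, the matrix has rank at least $r-2B$. Reducing its first mode modulo $K$ gives
\begin{equation}\label{eq:short}
\sum\nolimits_{p\in P_0}(u_p+K)\otimes v_p\otimes w_p=\sum\nolimits_{q\in Q_0}(x_q+K)\otimes y_q\otimes z_q ,
\end{equation}
and this matrix has rank at least $s-3B$. So $\rank(U_{P_0}/K)$, $\rank(X_{Q_0}/K)$ and $|P_0|$ are all at least $s-3B$. Together with \eqref{eq:P0}, this shows that $U_{P_0}/K$, $V_{P_0}$, $X_{Q_0}/K$ and $Y_{Q_0}$ have nullities at most $5B$, $B$, $3B$ and $5B$ respectively. Also $|Q_0|\le|P_0|+3B$ and $\mu|P_0|\le B$. Lemma~\ref{lem:high}, applied to \eqref{eq:short} with $\Delta=5B$, gives a matched subset of $Q_0$ that omits at most $1500B$ elements. This is the required contradiction.
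\end{proof}

\begin{theorem}\label{thm:all}
Let $d\ge3$ and $A=\sum_{p=1}^ru_p^1\otimes\dots\otimes u_p^d$. Suppose that the $j$th factors have coherence at most $\mu_j$, with the modes ordered so that $0<\mu_1\le\dots\le\mu_d<1$. If
\begin{equation}\label{eq:all}
r\,\mu_2\mu_3\cdots\mu_d\le c_d:=(10^8d)^{-5},
\end{equation}
then $\rank A=r$ and the decomposition is unique.
\end{theorem}

\begin{proof}
Write $\Pi=\mu_1\cdots\mu_d$. In Steps 1 and 2 we prove uniqueness under a different hypothesis, namely that for some $\theta\le10^{-8}/d$,
\begin{equation}\label{eq:theta}
\mu_d\le\theta\qquad\text{and}\qquad r\Pi\le\theta\mu_1 .
\end{equation}
Suppose that there is a reduced identity with $|P|=r$, whose right side has terms $x_q^1\otimes\dots\otimes x_q^d$. By Lemma~\ref{lem:small}, $\theta r>1$.

The \emph{weight} of a set of modes is the product of their $\mu_j$. It bounds the coherence of the merged family. Any set of at least two modes can be split into two nonempty parts whose weights satisfy
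\begin{equation}\label{eq:split}
\mu_1\nu_2\le\nu_1\le\nu_2 .
\end{equation}
To see this, start with two empty parts and add the modes one at a time to a part of largest weight. The ratio of the smaller weight to the larger never falls below $\mu_1$.

\emph{Step 1: most factors agree in each mode.} Place mode $j$ in the third position and split the others as in \eqref{eq:split}. Then
\[
r\nu_1^2\le r\nu_1\nu_2=r\Pi/\mu_j\le\theta,\qquad r\mu_j\nu_2^2=r\Pi\nu_2/\nu_1\le\theta .
\]
So $B=\max(1,r^2\nu_1^2,\mu_jr)$ satisfies $B\le\theta r$ and $B\nu_2^2\le\theta$, and Lemma~\ref{lem:local} applies. Let $Q'$ be the intersection of the $d$ matched sets obtained in this way. Then
\[
|Q\setminus Q'|\le1500\,d\theta r<r/100,
\]
and there are injections $\sigma_j:Q'\to P$ such that $x_q^j$ is a multiple of $u^j_{\sigma_j(q)}$.

\emph{Step 2: a flattening has too large a rank.} Subtract the terms indexed by $Q'$ from both sides of the identity. The resulting tensor $D$ has rank less than $r/100$. It is also a linear combination of the tensors $u^1_{p_1}\otimes\dots\otimes u^d_{p_d}$ indexed by the tuples
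\[
(p,\dots,p)\quad(p\in P),\qquad(\sigma_1(q),\dots,\sigma_d(q))\quad(q\in Q').
\]
In any one position, each element of $P$ occurs in at most two of these tuples. After equal tuples are collected, each $(p,\dots,p)$ has a nonzero coefficient, because the identity is reduced.

Now split all $d$ modes as in \eqref{eq:split}, so that $\nu_2^2\le\Pi/\mu_1\le\theta/r$. The corresponding flattening of $D$ is $F_1\Lambda F_2^\top$. Here the columns of $F_i$ are the product vectors indexed by the distinct restrictions of the tuples to the $i$th part, and $\Lambda$ holds the coefficients. The matrix $\Lambda$ has at least $r$ nonzero rows and at most two nonzero entries in each column. A basis chosen among its columns must meet every nonzero row, so $\rank\Lambda\ge r/2$.

Each $F_i$ has at most $2r$ columns. Two columns whose indices differ in every position have normalized inner product at most $\nu_2$ in modulus. The index of a given column agrees in some position with at most $d$ others, and for these the bound is $\theta$. By Lemma~\ref{lem:welch},
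\[
\nul F_i\le4r^2\nu_2^2+2rd\theta^2\le5\theta r .
\]
By \eqref{eq:syl}, $\rank D\ge r/2-10\theta r>r/100$. This contradiction proves uniqueness under \eqref{eq:theta}.

\emph{Step 3: merging modes.} Assume \eqref{eq:all} and put $\theta=10^{-8}/d$, so that $r\Pi\le\theta^5\mu_1$. Let each mode with $\mu_j\le\theta$ form a group by itself. Collect the other modes one at a time, completing a group as soon as its weight is at most $\theta$. A complete group has weight between $\theta^2\mu_j$ and $\theta$, for each of its members $j$. The leftover set, which may be empty, has weight greater than $\theta$.

If there are at least three complete groups, add the leftover set to one of them and merge each group into a single mode. All weights then lie between $\theta^3\mu_1$ and $\theta$, and their product is $\Pi$. The merged decomposition satisfies \eqref{eq:theta}. It is therefore unique, and so is the original one.

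If there are at most two complete groups, then $\Pi\ge\theta^5\mu_1\mu_2$. Hence $r\mu_2\le1$, and Lemma~\ref{lem:small} applies.
\end{proof}

\section{Sharpness}\label{sec:sharp}

Let $r_d(\mu)$ be the largest $r$ such that every decomposition of order $d$ with at most $r$ terms and all coherences at most $\mu$ is unique, in all dimensions. To bound it from above we use a familiar obstruction. If $\sum_{p=1}^rT_p=0$ for rank-one tensors $T_p$ of order $d-1$, then
\[
\sum\nolimits_{p=1}^ru_p\otimes T_p=\sum\nolimits_{p=1}^{r-1}(u_p-u_r)\otimes T_p .
\]
The left side then has rank less than $r$, even when the $u_p$ are orthonormal.

The first example uses the two complementary equiangular tight frames of a conference matrix \cite{SH}.

\begin{example}\label{ex:paley}
Let $\ell\equiv1\pmod4$ be prime and let $r=\ell+1$. Paley's conference matrix $H$ is a symmetric $r\times r$ matrix with zero diagonal, entries $\pm1$ elsewhere, and $H^2=\ell\,\mathrm{Id}$. The matrices $\mathrm{Id}\pm\ell^{-1/2}H$ are positive semidefinite. They are thus the Gram matrices of two families $V,W$ of unit vectors, each of coherence $\ell^{-1/2}$. Since
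\[
\Bigl\|\sum\nolimits_pv_p\otimes w_p\Bigr\|^2=r-\frac{r(r-1)}{\ell}=0,
\]
we have $r_3(\mu)\le\ell$ whenever $\ell\ge\mu^{-2}$.
\end{example}

The second example adapts the idea behind the pseudorandom triangle-free Cayley graphs of Alon \cite{Alo}, in the polynomial form due to Kopparty \cite{Kop}.

\begin{example}\label{ex:poly}
Let $m=d-1$, let $\ell\ge2m$ be prime, and let $\omega=e^{2\pi\mathrm i/\ell}$. Choose disjoint sets $E_1,\dots,E_m\subseteq\mathbb F_\ell$, each of size $n=\lfloor\ell/m\rfloor\ge\ell/(2m)$. To each of the $\ell^m$ polynomials $f$ over $\mathbb F_\ell$ of degree less than $m$, assign the vectors
\[
v_f^j=\bigl(\omega^{yf(x)}\bigr)_{x\in E_j,\ y\in\mathbb F_\ell\setminus\{0\}},\qquad j=1,\dots,m .
\]
For $f\ne g$ we have $\langle v_f^j,v_g^j\rangle=\ell z-n$, where $z<m$ is the number of roots of $f-g$ in $E_j$. Each coherence is therefore at most $m\ell/(n(\ell-1))\le4m^2/\ell$.

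An entry of $\sum_fv_f^1\otimes\dots\otimes v_f^m$ has the form $\sum_f\omega^{y_1f(x_1)+\dots+y_mf(x_m)}$, with distinct $x_j$ and nonzero $y_j$. By interpolation, the exponent is a nonzero linear form in $f$, so the entry vanishes. Hence $r_d(\mu)<\ell^m$ whenever $\ell\ge4m^2/\mu$.
\end{example}

\begin{theorem}\label{thm:threshold}
We have $\lim_{\mu\to0}\mu^2r_3(\mu)=1$. For all $d\ge3$ and $0<\mu<1$,
\[
\bigl\lfloor c_d\,\mu^{-(d-1)}\bigr\rfloor\le r_d(\mu)\le(8d^2)^{d-1}\mu^{-(d-1)} .
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:three} and~\ref{thm:all}. By the prime number theorem for arithmetic progressions, we may take $\ell=(1+o(1))\mu^{-2}$ in Example~\ref{ex:paley}. By Bertrand's postulate, we may take $\ell\le8m^2/\mu$ in Example~\ref{ex:poly}.
\end{proof}

\section{Conclusion}

We return to the approximation problem of \cite{LC10}. Fix the dimensions, and let $\Sigma$ be the set of tensors $\sum_{p=1}^r\lambda_pu_p^1\otimes\dots\otimes u_p^d$ with $\lambda_p\in\mathbb C$ and with unit factors of coherence at most $\mu_j$ in mode $j$. We assume that the dimensions allow such factors.

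\begin{corollary}
Suppose that $r,\mu_1,\dots,\mu_d$ satisfy the hypothesis of Theorem~\ref{thm:three} or of Theorem~\ref{thm:all}. Then every tensor $A$ has a nearest point $\hat A$ in $\Sigma$ for the Frobenius norm. The nonzero terms of $\hat A$ form its unique rank-revealing decomposition. For almost every $A$, the nearest point itself is unique.
\end{corollary}

\begin{proof}
Either hypothesis implies $r\mu_1\cdots\mu_d<1$, so a nearest point exists by \cite[Theorem 4.3]{LC10} and \cite[Theorem 25]{LC14}. The hypothesis persists when zero terms are dropped, which gives the second claim. The squared distance to $\Sigma$ is locally Lipschitz, hence differentiable almost everywhere. At a point $A$ of differentiability, its gradient equals $2(A-\hat A)$ for every nearest point $\hat A$. So there is only one such point.
\end{proof}

The word ``almost'' is needed even for $r=1$, since $e_1^{\otimes3}+e_2^{\otimes3}$ has two best rank-one approximations.

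For the arrays of Section~\ref{sec:signal}, condition \eqref{eq:LC} asks that correlations between $r$ sources be of order $1/r$. Theorem~\ref{thm:threshold} shows that, for large $r$, correlations up to $(1-o(1))r^{-1/2}$ already guarantee identifiability, and that this level is asymptotically the best possible. With $d$ diversities, the tolerable correlation rises to order $r^{-1/(d-1)}$.

\end{document}
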